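# COERCIVITY, STEEPNESS AND THE CONTINUITY OF CONVEX COMPOSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a lower semicontinuous convex mapping between Banach spaces, the target being ordered by a closed normal cone. Let $g$ be a nondecreasing lower semicontinuous convex function such that $g\circ h$ is proper. We prove that composition is continuous at $(g,h)$ for the bounded (Attouch-Wets) convergence if the usual qualification condition holds and either $g$ is coercive along the cone or $h$ is steep relative to $g$. These conditions are also necessary when the target is a Banach lattice, when the cone and the domain of $h$ have interior points, or when the source is finite dimensional and the cone has closed span. For every closed normal cone, qualification and coercivity characterize local Lipschitz continuity.

**Résumé.** Dans les espaces de Banach, pour un cône d'ordre fermé et normal, nous montrons que la composition convexe est continue au sens d'Attouch-Wets en tout couple semi-continu inférieurement et qualifié dont la fonction extérieure est coercive le long du cône ou dont l'application intérieure est escarpée. La réciproque est établie, entre autres, pour les applications à valeurs dans un treillis de Banach et en dimension finie.

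## INTRODUCTION.

Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed convex normal cone $Y_+$. Consider nondecreasing convex functions $g_n$ on $Y$ that converge boundedly to $g$, and convex mappings $h_n:X\to Y\cup\{+\infty\}$ whose epigraphs converge boundedly to that of $h$. Laghdir, Benabbou and Benkenza [8] introduced this convergence of mappings. They obtained the bounded convergence of $g_n\circ h_n$ to $g\circ h$ under the condition

$$(C.Q):\qquad Y=\mathbb R_+[\operatorname{dom}g-\operatorname{Im}h],$$

provided that $h$ and the $h_n$ are uniformly bounded on the bounded parts of their domains.

This last hypothesis restricts the approximations themselves, and it cannot simply be dropped. Take $X=\mathbb R$, $Y=L^2[0,1]$, $g(y)=\int y$ and $h_n(x)=n^3\max(-x,0)\mathbf 1_{[0,n^{-4}]}$. The limit $h$ is $0$ on $\mathbb R_+$ and $+\infty$ elsewhere, whereas $g\circ h_n$ tends to $0$ on the whole line. We therefore ask for which limits $(g,h)$ the conclusion holds along *every* approximating sequence.

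Let $g,h$ be lower semicontinuous and $g\circ h$ proper. Theorem 2.10 shows that it holds under $(C.Q)$ if $g$ is *coercive along* $Y_+$, or if $h$ is *steep relative to* $g$. Roughly, steepness means that convexity forbids continuing $h$ past its domain at a finite cost in $g$. The theorem also shows that there is no other case of continuity, under any one of the following hypotheses:

- $(H_1)$ $Y$ is a Banach lattice with positive cone $Y_+$;
- $(H_2)$ $Y_+$ and $\operatorname{dom}h$ have interior points;
- $(H_3)$ $X$ is finite dimensional and $Y_+-Y_+$ is closed.

The question is thus settled for Banach lattices, and for all pointed cones when both spaces are finite dimensional. We do not know whether the alternative is necessary outside these hypotheses. Section 3 makes steepness explicit when $X$ is finite dimensional. Section 4 characterizes local Lipschitz continuity without $(H_1)$–$(H_3)$.

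Sufficient conditions for the continuity of sums and linear images are given in [9], [1], [4], [11], [13]. Compositions with smooth or locally Lipschitz inner mappings are treated in [5], [15], and distance estimates for compositions with a Lipschitz factor are given in [14]. Our proof of sufficiency in the coercive case combines the lifting to $X\times Y$ used in [8] with standard arguments from [12], [1], [11]. To our knowledge, the steep case and the necessity of the alternative are new. The main difficulty is that adding a point to an epigraph and taking the convex hull need not produce the epigraph of a mapping.

## 1. PRELIMINARIES AND AUXILIARY RESULTS.

The spaces $X$ and $Y$ are nonzero real Banach spaces. Products carry the max norm, and $\mathbb B$ denotes any closed unit ball. For two sets $A,B$ put

$$e_\rho(A,B):=\sup_{a\in A\cap\rho\mathbb B}d(a,B),\qquad d_\rho(A,B):=\max(e_\rho(A,B),e_\rho(B,A)),$$

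with $e_\rho(A,B)=0$ if $A\cap\rho\mathbb B=\emptyset$. We write $A_n\xrightarrow{b}A$ if $d_\rho(A_n,A)\to0$ for every $\rho>0$. On nonempty closed sets this convergence is metrizable, and it amounts to uniform convergence of the distance functions on bounded sets [3]. Functions and mappings b-converge when their epigraphs do.

The order $\le$ of $Y$ comes from a closed convex cone $Y_+$, which is always assumed *normal*: for some $\nu$, the inequalities $u\le y\le v$ imply $\|y\|\le\nu\max(\|u\|,\|v\|)$. This holds in Banach lattices and for pointed cones in finite dimension. The function

$$p(y):=d(y,-Y_+)=\inf\{\|v\|:y\le v\}$$

is sublinear, nondecreasing and 1-Lipschitz, and

$$\|y\|\le\nu\max(p(y),p(-y)).\tag{1.1}$$

In a Banach lattice, $p(y)=\|y^+\|$.

Let $\mathcal G$ be the set of proper, convex, lower semicontinuous and nondecreasing functions on $Y$. Let $\mathcal H$ be the set of mappings $h:X\to Y\cup\{+\infty\}$ whose epigraph $\operatorname{Epi}h:=\{(x,y):h(x)\le y\}$ is nonempty, closed and convex. We put $\operatorname{Im}h:=h(\operatorname{dom}h)$, and $g\circ h:=+\infty$ outside $\operatorname{dom}h$. This agrees with the convention of [8] unless $g$ is constant. We often use the inequalities

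$$d((x,y'),\operatorname{Epi}h)\le d((x,y),\operatorname{Epi}h)+p(y-y'),$$
$$d((y,r),\operatorname{Epi}g)\le d((y',r),\operatorname{Epi}g)+p(y-y').$$

**Definition 1.1.** A proper convex mapping $h$ is *lower semicontinuous* (l.s.c.) if, for every sequence $x_k\to x$ with $x_k\in\operatorname{dom}h$, one has $p(h(x)-h(x_k))\to0$ when $x\in\operatorname{dom}h$, and $p(h(x_k))\to+\infty$ otherwise.

An l.s.c. mapping has a closed epigraph. The sequential lower semicontinuity of [6], [8], which goes back to [10], implies this property and is equivalent to it when the domain is closed. Definition 1.1 also covers every mapping into $\mathbb R^m$, ordered by $\mathbb R^m_+$, whose components are l.s.c. convex functions.

For the mapping $h$ under consideration we write

$$E:=\operatorname{Epi}h,\qquad D:=\operatorname{dom}h,\qquad D_R:=\{x:(x,y)\in E\cap R\mathbb B\text{ for some }y\}.$$

**Lemma 1.2.** *Let $h\in\mathcal H$ be l.s.c. with $h(0)=0$.*

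*(a) There is $c$ such that $p(-y)\le c(1+\|x\|)$ for all $(x,y)\in E$.*

*(b) One has $\overline{D_R}\subset D_{R+1}$, and $h$ is bounded on $D_R$. The restrictions $h_{[n]}$ of $h$ to $\overline{D_n}$ are l.s.c. and b-converge to $h$.*

*(c) Given $R,\gamma>0$, there is $L$ such that $p(h(u)-y)\le L\,d((u,y),E)$ for all $y$, whenever $u+\gamma\mathbb B\subset\overline{D_R}$. In particular, $h$ is continuous on the interior of $D_R$.*

*Proof.* (a) There is $r>0$ with $p(-h(x))\le1$ on $D\cap r\mathbb B$. For the other points of $D$, use $h(\theta x)\le\theta h(x)$ with $\theta=r/\|x\|$.

(b) We have $p\circ h\le R$ on $D_R$, and hence on $\overline{D_R}$ by Definition 1.1. This gives the inclusion. Boundedness follows from (a) and (1.1). Finally, $E\cap n\mathbb B\subset\operatorname{Epi}h_{[n]}\subset E$.

(c) Let $(x_1,y_1)\in E$ be within $\epsilon>0$ of $(u,y)$, and put $\eta=\epsilon/\gamma$. Then $(1+\eta)u=x_1+\eta q$ for some $q\in u+\gamma\mathbb B$. Convexity gives $h(u)-y_1\le\eta(h(q)-h(u))$, and (b) yields the estimate. Continuity follows from (1.1). □

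The next lemma is a form of the Robinson-Ursescu theorem [12], [16].

**Lemma 1.3.** *Let $A:U\to V$ be a bounded linear operator between Banach spaces, and let $S\subset U$ be closed and convex.*

*(a) If $S$ is bounded and $2\alpha\mathbb B\subset\overline{A(S)}$, then $\alpha\mathbb B\subset A(S)$.*

*(b) If $0\in S$ and $\mathbb R_+A(S)=V$, there are $a\ge1$ and $\alpha>0$ such that $\alpha\mathbb B\subset A(S'\cap a\mathbb B)$ for every closed convex $S'$ with $e_a(S,S')<\alpha$.*

*Proof.* (a) Each $v\in\alpha\mathbb B$ can be written $\frac12As_1+\frac12v_1$ with $s_1\in S$ and $v_1\in\alpha\mathbb B$. Iteration gives $v=A(\sum_j2^{-j}s_j)$.

(b) By Baire's theorem and convexity, $(2+\|A\|)\alpha\mathbb B\subset\overline{A(S\cap k\mathbb B)}$ for some $k$ and some $\alpha\in\,]0,1]$. Put $a=k+1$. Then $S\cap k\mathbb B\subset(S'\cap a\mathbb B)+\alpha\mathbb B$. Comparing support functions gives $2\alpha\mathbb B\subset\overline{A(S'\cap a\mathbb B)}$, and (a) applies. □

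## 2. STABLE PAIRS AND THEIR CHARACTERIZATION.

**Definition 2.1.** A pair $(g,h)\in\mathcal G\times\mathcal H$ is *stable* if $g_n\circ h_n\xrightarrow{b}g\circ h$ whenever $g_n\xrightarrow{b}g$ in $\mathcal G$ and $h_n\xrightarrow{b}h$ in $\mathcal H$.

From now on we fix $g\in\mathcal G$ and an l.s.c. mapping $h\in\mathcal H$ such that $g\circ h$ is proper.

**Definition 2.2.** The function $g$ is *coercive along $Y_+$* if the set $\{y:g(y)\le\rho,\ d(y,Y_+)\le\rho\}$ is bounded for every $\rho>0$.

A point $(z,w)\in X\times Y$ is *$(R,\rho)$-admissible* if $\|z\|\le\rho$ and the following two conditions hold:

- $(A_1)$ every point of $D_R\times Y$ that lies on a segment joining $(z,w)$ to a point of $E\cap R\mathbb B$ is at distance at most $1/R$ from $E$;
- $(A_2)$ $e_R(w-Y_+,[g\le\rho])\le1/R$, where $[g\le\rho]:=\{y:g(y)\le\rho\}$.

The mapping $h$ is *steep relative to $g$* if, for all $\rho,\delta>0$, there is $R>0$ such that every $(R,\rho)$-admissible point $(z,w)$ satisfies $d(z,D_R)\le\delta$.

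Condition $(A_1)$ says that assigning the value $w$ to $z$ does not conflict with the convexity of $h$, as far as one can see in $R\mathbb B$ with precision $1/R$. Condition $(A_2)$ says the same of assigning the value $\rho$ to $w$ and the monotonicity of $g$. The word *steep* is borrowed from the related scalar notion of [2].

Admissibility is preserved when $R$ decreases or $\rho$ increases. Hence steepness, like the other notions above, does not depend on the choice of origins, and in the proofs we assume

$$h(0)=0,\qquad g(0)=0.$$

Consider the convex function

$$\Delta(x,y,r):=\max\{d((x,y),\operatorname{Epi}h),\ d((y,r),\operatorname{Epi}g)\}.$$

We define $\Delta'$ and $\Delta_n$ in the same way from pairs $(g',h')$ and $(g_n,h_n)$. If $(g_n,h_n)$ b-converges to $(g,h)$, then $\Delta_n\to\Delta$ uniformly on bounded sets.

**Lemma 2.3.** *Under $(C.Q)$ there is $\kappa_1$ such that, for all $(g',h')$ in a neighbourhood of $(g,h)$ and all $(x,y,r)$,*

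$$d((x,r),\operatorname{Epi}(g'\circ h'))\le\kappa_1(1+\|(x,r)\|)\,\Delta'(x,y,r).$$

*Proof.* Let $a,\alpha$ be given by Lemma 1.3(b) for $S=\operatorname{Epi}g\times E$ and the operator $((y,r),(x,y'))\mapsto y-y'$. Take $\epsilon>\Delta'(x,y,r)$. Choose $(x_1,y_1)\in\operatorname{Epi}h'$ within $\epsilon$ of $(x,y)$, and $(y_2,r_2)\in\operatorname{Epi}g'$ within $\epsilon$ of $(y,r)$.

Put $\tau=2\epsilon/\alpha$. For $(g',h')$ near $(g,h)$ there are $(y_3,r_3)\in\operatorname{Epi}g'\cap a\mathbb B$ and $(x_4,y_4)\in\operatorname{Epi}h'\cap a\mathbb B$ such that $y_1+\tau y_4=y_2+\tau y_3$. By convexity and monotonicity,

$$(1+\tau)^{-1}(x_1+\tau x_4,\ r_2+\tau r_3)\in\operatorname{Epi}(g'\circ h').$$

This point is within $\epsilon+\tau(a+\|(x,r)\|)$ of $(x,r)$. □

**Lemma 2.4.** *If $g$ is coercive along $Y_+$, there is $M\ge1$ such that, for all $(g',h')$ in a neighbourhood of $(g,h)$,*

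$$\|h'(x)\|\le M\max(1,\|(x,r)\|)\quad\text{for all }(x,r)\in\operatorname{Epi}(g'\circ h').$$

*Proof.* By coercivity and Lemma 1.2(a), there is $M\ge1$ such that $\|y\|<M$ whenever $\|(x,r)\|\le1$ and $\Delta(x,y,r)\le1$. Let $|\Delta'-\Delta|\le1/2$ on $M\mathbb B$, and suppose that the estimate fails at $(x,r)$. Put $\xi=(x,h'(x),r)$ and $\theta=M/\|h'(x)\|<1$. Since $\Delta'(\xi)=0$ and $\Delta'(0)\le1/2$, we get $\Delta(\theta\xi)\le1$. But $\|\theta(x,r)\|\le1$ and $\|\theta h'(x)\|=M$, a contradiction. □

By (1.1), the function $p$ is coercive along $Y_+$. Applying the lemma to $(p,h)$ gives $M_0$ such that, for all $h'$ near $h$,

$$\|h'(x)\|\le M_0\max(1,\|x\|,p(h'(x)))\qquad(x\in\operatorname{dom}h').\tag{2.1}$$

The next lemma shows that several approximate upper bounds for the value at $x$ have an approximate common minorant, namely the value at a nearby point. The error does not depend on the size of the bounds.

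**Lemma 2.5.** *Suppose $\operatorname{span}D=X$. There is $\kappa_2$ such that the following holds for all $h'$ near $h$. If $d((x,y_j),\operatorname{Epi}h')<\epsilon$ for $j=1,\dots,N$, then there are $x'\in\operatorname{dom}h'$ and $\lambda\ge1$ with*

$$\max\big\{\lambda-1,\ \|\lambda x'-x\|,\ \max_jp(\lambda h'(x')-y_j)\big\}\le\kappa_2N\epsilon.$$

*Proof.* Apply Lemma 1.3(b) to $E\times E$ and the difference of the $X$-components. We obtain $a,\alpha$ such that

$$\alpha\mathbb B\subset D'_a-D'_a\tag{2.2}$$

for $h'$ near $h$, where $D'_a$ is defined from $h'$. Choose $(x_j,y_j')\in\operatorname{Epi}h'$ within $\epsilon$ of $(x,y_j)$. Put $\eta=\epsilon/\alpha$ and write $x_j-x=\eta(u_j-v_j)$ with $u_j,v_j\in D'_a$. Define $\lambda=1+N\eta$ and

$$\lambda x':=x+\eta\sum_iu_i=x_j+\eta v_j+\eta\sum_{i\ne j}u_i.$$

Convexity, applied to the last expression, gives $p(\lambda h'(x')-y'_j)\le N\eta a$ for each $j$. Take $\kappa_2=1+a/\alpha$. □

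When $\operatorname{span}D=X$, (2.2) has a further consequence. Given $\rho>0$, put $\tau=\alpha/(\alpha+\rho)$. Then

$$\text{for each }z\in\rho\mathbb B\text{ there is }v\in D_a\text{ with }(1-\tau)v+\tau z\in D_a.\tag{2.3}$$

Indeed, if $(\alpha/\rho)z=u-v$ with $u,v\in D_a$, the point in question is $(1-\tau)u$.

**Lemma 2.6.** *Suppose that $\operatorname{span}D=X$ and that $(g_n,h_n)$ b-converges to $(g,h)$. Let $R,\rho>0$. For all large $n$, the point $(z,h_n(z))$ is $(R,\rho+1)$-admissible whenever $\|z\|\le\rho$ and $(g_n\circ h_n)(z)\le\rho$.*

*Proof.* If $y\le h_n(z)$, then $(y,\rho)\in\operatorname{Epi}g_n$. This gives $(A_2)$ for large $n$, uniformly in $z$.

For $(A_1)$, let $(u_n,v_n)\in D_R\times Y$ lie on a segment joining a point of $\operatorname{Epi}h_n$ to a point of $E\cap R\mathbb B$. It suffices to show that $d((u_n,v_n),E)\to0$. Note that $(v_n)_n$ may be unbounded.

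Choose $b_n$ with $(u_n,b_n)\in E\cap R\mathbb B$. The distances from $(u_n,b_n)$ and, by convexity, from $(u_n,v_n)$ to $\operatorname{Epi}h_n$ tend to $0$. Lemma 2.5 gives $\lambda_n\to1$ and points $x_n'$ such that

$$x_n'-u_n\to0,\qquad p(\lambda_nh_n(x_n')-b_n)\to0,\qquad p(\lambda_nh_n(x_n')-v_n)\to0.$$

By the second relation and (2.1), the sequence $(h_n(x_n'))_n$ is bounded. Hence $d((x_n',h_n(x_n')),E)\to0$ and $p(h_n(x_n')-v_n)\to0$, which proves the assertion. □

**Lemma 2.7.** *If $\operatorname{span}D\ne X$, then for every $R$ there is an $(R,1)$-admissible point $(z,0)$ with $z\notin\operatorname{span}D$ and $d(z,D_R)>1/2$. In particular, $h$ is not steep.*

*Proof.* The open set $\{z:\|z\|<1,\ d(z,D_R)>1/2\}$ is nonempty. Otherwise, support functions would give $\frac12\mathbb B\subset\overline{D_R}\subset D$. Choose $z$ in this set and outside $\operatorname{span}D$. The segments in $(A_1)$ meet $D\times Y$ only at their endpoints in $E$, and $(A_2)$ holds because $-Y_+\subset[g\le0]$. □

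We next show that admissible points can be realized by actual perturbations, first of $g$ and then of $h$.

**Lemma 2.8.** *Let $\rho>0$. Suppose that $(p(-w_n))_n$ is bounded and that $e_R(w_n-Y_+,[g\le\rho])\to0$ for every $R$. Then there are $g_n\in\mathcal G$ with $g_n\xrightarrow{b}g$ and $g_n(w_n)\le\rho$.*

*Proof.* Choose $b_n\ge-w_n$ with $\|b_n\|\le\beta$, where $\beta$ is independent of $n$. Fix $R\ge\rho$. Let $F_n$ be the convex set of those $(y,r)$ for which

$$y\le(1-t)y_1+tw_n,\qquad r\ge(1-t)r_1+t\rho$$

for some $t\in[0,1]$ and some $(y_1,r_1)\in\operatorname{Epi}g\cap R\mathbb B$. Its closure is the epigraph of a member of $\mathcal G$ bounded below by $-R$. It contains $(w_n,\rho)$ and $\operatorname{Epi}g\cap R\mathbb B$. By a diagonal argument in $R$, it suffices to prove that $e_{R+1}(F_n,\operatorname{Epi}g)\to0$.

Let $(y,r)\in F_n\cap(R+1)\mathbb B$, with $t,y_1,r_1$ as above. Fix $\theta\in\,]0,1[$, and put $t'=\max(t,\theta)$ and

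$$y_2:=\big(y-(1-t)y_1-(t'-t)b_n\big)/t'.$$

Then $y_2\le w_n$ and $\|y_2\|\le(2R+1+\beta)/\theta$. Therefore the distance from

$$(\bar y,\bar r):=(1-t')(y_1,r_1)+t'(y_2,\rho)$$

to $\operatorname{Epi}g$ tends to $0$, uniformly in $(y,r)$. Moreover, $\|\bar y-y\|\le\theta(R+\beta)$ and $\bar r\le r+2\theta R$. Hence $\limsup_ne_{R+1}(F_n,\operatorname{Epi}g)\le\theta(2R+\beta)$, and $\theta$ is arbitrary. □

**Lemma 2.9.** *Let $(z_n,w_n)$ satisfy $(A_1)$ with $R=n$. Suppose that $\|z_n\|\le\rho$, that $z_n\notin\overline{D_n}$, that $(p(-w_n))_n$ is bounded and that $\|w_n\|\to\infty$. Suppose also that either $z_n\notin\operatorname{span}D$ for all $n$, or else $\operatorname{span}D=X$ and one of $(H_1)$–$(H_3)$ holds. Then there are l.s.c. mappings $h_n\in\mathcal H$ with closed domains such that $h_n\xrightarrow{b}h$ and $h_n(z_n)=w_n$ for large $n$.*

*Proof.* Fix $\epsilon\in\,]0,1[$ and a large $R\ge1$. For all large $n$ we construct an l.s.c. convex mapping $H$ with closed domain such that

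$$\|H(z_n)-w_n\|\le\epsilon,\qquad d_R(\operatorname{Epi}H,E)\le2\epsilon.$$

The lemma then follows by a diagonal argument and the addition of constants tending to $0$. We always take $n$ so large that $n\ge R$ and the graph of $h$ over $\overline{D_R}$ lies in $n\mathbb B$.

*Step 1: the construction.* Write $z=z_n$ and $\sigma=\epsilon/(2R)$. Given $v\in D_R$ and $w\in w_n+\epsilon\mathbb B$, to be chosen later, put

$$C:=(1-\sigma)\overline{D_R}+\sigma v\subset\overline{D_R}.$$

For $x$ in the closed convex set $\operatorname{conv}(C\cup\{z\})$, define

$$I(x):=\{t\in[0,1]:x\in(1-t)C+tz\},\qquad \psi_x(t):=(1-t)h\Big(\frac{x-tz}{1-t}\Big)+tw.$$

Here $I(z)=\{1\}$, and we set $\psi_z(1):=w$. For $x\ne z$, the set $I(x)$ is a compact interval in $[0,1[$.

The mapping $(x,t)\mapsto\psi_x(t)$ is convex on the closed convex set $\{(x,t):t\in I(x)\}$. It is l.s.c. there, because $h$ is l.s.c. and bounded on $C$.

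For $x\ne z$, let $t_x=\min I(x)$ and write $x=(1-t_x)u_x+t_xz$ with $u_x\in C$. The map $\theta\mapsto t_x+(1-t_x)\theta$ carries $I(u_x)$ onto $I(x)$, and

$$\psi_x(t_x+(1-t_x)\theta)=(1-t_x)\psi_{u_x}(\theta)+t_xw.\tag{2.4}$$

We shall choose $v,w$ so that the following two properties hold for large $n$.

$(\alpha)$ The infimum $H(x):=\inf_{t\in I(x)}\psi_x(t)$ exists in $Y$. Moreover, for each $\eta>0$ there is $N$ such that every $I(x)$ contains points $t_1,\dots,t_N$ with

$$p(y-H(x))\le\eta+\sum_{j=1}^Np(y-\psi_x(t_j))\qquad\text{for all }y\in Y.$$

$(\beta)$ One has $d((u,H(u)),E)\le\epsilon$ for every $u\in C$.

*Step 2: these properties suffice.* Extend $H$ by $+\infty$. It is convex, being a partial infimum of a convex mapping, and $H(z)=w$.

Let $x_k\to x$ in its domain, and let $t_j^k\in I(x_k)$ be given by $(\alpha)$. Every subsequence has a further subsequence along which $t_j^k\to t_j\in I(x)$ for all $j$. Along it,

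$$p(H(x)-H(x_k))\le\eta+\sum_jp\big(\psi_x(t_j)-\psi_{x_k}(t_j^k)\big)\longrightarrow\eta.$$

Thus $H$ is l.s.c.

Since $H\le h$ on $C$, we have $e_R(E,\operatorname{Epi}H)\le2\sigma R=\epsilon$. Conversely, let $(x,y)\in\operatorname{Epi}H\cap R\mathbb B$. By (1.1), $p(w)\to\infty$ as $n\to\infty$, so $x\ne z$ for large $n$. By (2.4),

$$(1-t_x)H(u_x)+t_xw=H(x)\le y.$$

Property $(\beta)$ and Lemma 1.2(a) bound $p(-H(u_x))$ independently of $x$ and $n$. Hence $t_xp(w)$ is bounded, and $t_x\to0$ uniformly. Since $0\in E$, the point $(1-t_x)(u_x,H(u_x))$ is at distance at most $\epsilon$ from $E$. Therefore

$$d((x,y),E)\le\epsilon+t_x(\|z\|+p(-w))\le2\epsilon$$

for large $n$.

If $z\notin\operatorname{span}D$, take $v=0$ and $w=w_n$. Each $I(x)$ is then a singleton and $H=h$ on $C$, so $(\alpha)$ and $(\beta)$ hold. In the rest of the proof, $\operatorname{span}D=X$.

*Step 3: a slope inequality.* In each remaining case we shall find $s\in\,]0,1[$, independent of $n$, such that $\hat u:=(1-s)u+sz\in\overline{D_R}$ for all $u\in C$. Put

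$$T(u):=\frac{h(\hat u)-(1-s)h(u)}s.\tag{2.5}$$

These vectors are bounded independently of $u$ and $n$. The formula for $\psi_u$ defines a convex mapping on $[-s/(1-s),\max I(u)]$, whose slope between $-s/(1-s)$ and $0$ is $w-T(u)$. Slopes of a convex mapping increase, so (2.4) gives

$$\psi_x(t')-\psi_x(t)\ge(t'-t)(w-T(u_x))\qquad(x\neq z,\ t\le t'\text{ in }I(x)).\tag{2.6}$$

*Step 4: the case $(H_1)$.* Take $R\ge a$, $w=w_n$, and $v,\tau$ as in (2.3). Define $s$ by $s(1-\tau)=(1-s)\sigma\tau$. Then $\hat u$ is a convex combination of a point of $\overline{D_R}$ and of $(1-\tau)v+\tau z$, as required in Step 3.

Let $x\neq z$. The vector $\ell:=(T(u_x)-w)^+$ has norm at most $\|T(u_x)\|+p(-w_n)\le L$, with $L$ independent of $x$ and $n$. Divide $I(x)$ into $N$ equal intervals with left endpoints $t_1,\dots,t_N$, and put $m_N:=\bigwedge_j\psi_x(t_j)$. By (2.6),

$$\psi_x(t)\ge m_N-\ell/N\qquad(t\in I(x)).$$

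Consequently $|m_N-m_{N'}|\le\ell/\min(N,N')$. The sequence $(m_N)_N$ therefore converges in norm, and its limit is the infimum $H(x)$. Since $H(x)\ge m_N-\ell/N$ and $(y-m_N)^+\le\sum_j(y-\psi_x(t_j))^+$, property $(\alpha)$ holds with $\eta=L/N$.

Now fix $N$ with $L/N\le\epsilon/2$, and let $u\in C$. By $(A_1)$, each point $(u,\psi_u(t_j))$ is at distance at most $1/n$ from $E$. Apply Lemma 2.5 with $h'=h$. It gives $x'$ and $\lambda$ such that, uniformly in $u$ as $n\to\infty$, we have $x'-u\to0$ and

$$p(h(x')-\psi_u(t_j))\le p(\lambda h(x')-\psi_u(t_j))+(\lambda-1)p(-h(x'))\longrightarrow0.$$

The last term is controlled by Lemma 1.2(a). Property $(\alpha)$ with $y=h(x')$ now gives $(\beta)$.

*Step 5: the cases $(H_2)$ and $(H_3)$.* In both cases $D$ has interior points. By Baire's theorem and Lemma 1.2(b), for $R$ large there is a ball $v+\gamma\mathbb B\subset D_R$. With this $v$, the set $C$ is independent of $n$ and $C+\sigma\gamma\mathbb B\subset\overline{D_R}$. Choose $s$ with $s(\rho+R)\le\sigma\gamma/2$.

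By $(A_1)$, the point $(\hat u,(1-s)h(u)+sw_n)$ is at distance at most $1/n$ from $E$. Lemma 1.2(c) yields

$$\eta_n:=\sup_{u\in C}p(T(u)-w_n)\longrightarrow0.\tag{2.7}$$

It suffices to find $w\in w_n+\epsilon\mathbb B$ that majorizes all the $T(u)$. Indeed, (2.6) then shows that the infimum defining $H(x)$ is attained at $t_x$. Thus $(\alpha)$ holds with $N=1$, and $H=h$ on $C$.

Under $(H_2)$, choose $k\in Y_+$ with $\mathbb B\subset k-Y_+$, and take $w=w_n+2\eta_nk$.

Under $(H_3)$, put $Z=Y_+-Y_+$. Modulo $Z$, the mapping $h$ is affine on $D$. Hence there is a linear $A:X\to Y$ with $(h-A)(D)\subset Z$. Choose a polytope $P$ with $C+\frac34\sigma\gamma\mathbb B\subset P\subset D$. Then choose $k\in Y_+$ such that $h-A\le k$ at the vertices of $P$ and $(h-A)(v)\ge-k$.

For every positive $y^*\in Y^*$, the convex function $y^*\circ(h-A)$ is at most $y^*(k)$ on $P$, and at least $-y^*(k)$ at the interior point $v$. It is therefore Lipschitz on $C+\frac12\sigma\gamma\mathbb B$, with a constant equal to a fixed multiple of $y^*(k)$. The contribution of $A$ to (2.5) is the constant $Az$, so

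$$T(u)-T(u')\le L\|u-u'\|\,k\qquad(u,u'\in C),$$

with $L$ independent of $n$.

Fix $\eta>0$ with $L\eta\|k\|\le\epsilon/2$, and a finite $\eta$-net $u_1,\dots,u_N$ of $C$. By (2.7) there are $b_j\ge T(u_j)-w_n$ tending to $0$ as $n\to\infty$. The differences $b_j-b_1$ belong to the Banach space $Z$. Lemma 1.3(b), applied to $Y_+\times Y_+\subset Z\times Z$ and subtraction, gives $k_j\in Y_+$ tending to $0$ with $b_j-b_1\le k_j$. For large $n$, the vector

$$w:=w_n+b_1+\sum_jk_j+L\eta k$$

has the required properties. □

We can now prove the principal result.

**Theorem 2.10.** *Let $Y_+$ be a closed convex normal cone, let $g\in\mathcal G$, and let $h\in\mathcal H$ be l.s.c., with $g\circ h$ proper.*

*(i) If $(C.Q)$ holds, and if $g$ is coercive along $Y_+$ or $h$ is steep relative to $g$, then $(g,h)$ is stable.*

*(ii) If $(g,h)$ is stable, then $(C.Q)$ holds.*

*(iii) If $(g,h)$ is stable and one of $(H_1)$–$(H_3)$ holds, then $g$ is coercive along $Y_+$ or $h$ is steep relative to $g$.*

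*In (ii) and (iii), stability is needed only along sequences for which $h_n$ is l.s.c. with closed domain and $g_n\circ h_n$ is proper.*

*Proof.* (i) Let $(g_n,h_n)$ b-converge to $(g,h)$. We claim the following.

$(*)$ For all $\rho,\epsilon>0$ there is $M'$ such that, for large $n$, every $(z,r)\in\operatorname{Epi}(g_n\circ h_n)\cap\rho\mathbb B$ admits some $y\in M'\mathbb B$ with $\Delta_n(z,y,r)\le\epsilon$.

In the coercive case, take $y=h_n(z)$ and use Lemma 2.4.

In the steep case, $\operatorname{span}D=X$ by Lemma 2.7. Let $\delta\in\,]0,1[$, and let $R$ be given by steepness for $\rho+1$ and $\delta/2$. By Lemma 2.6, $d(z,D_R)\le\delta/2$ for large $n$. Thus, for large $n$, there is $b\in R\mathbb B$ with $d((z,b),\operatorname{Epi}h_n)<\delta$.

Apply Lemma 2.5 to $(z,b)$ and $(z,h_n(z))$, obtaining $x'$ and $\lambda$, and put $y=h_n(x')$. Then $\|x'\|\le\rho+2\kappa_2$ and $p(y)\le R+2\kappa_2$. So (2.1) bounds $\|y\|$ independently of $n$ and $z$. Furthermore,

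$$d((z,y),\operatorname{Epi}h_n)\le\|x'-z\|\le2\kappa_2\delta(1+\rho),\qquad d((\lambda y,r),\operatorname{Epi}g_n)\le2\kappa_2\delta.$$

By convexity, the last inequality gives

$$d((y,r),\operatorname{Epi}g_n)\le2\kappa_2\delta\,\big(1+d(0,\operatorname{Epi}g_n)+\rho\big).$$

These bounds do not involve $R$, so $(*)$ follows by taking $\delta$ small.

Since $\Delta_n\to\Delta$ uniformly on bounded sets, $(*)$ and Lemma 2.3 for $(g,h)$ show that $e_\rho(\operatorname{Epi}(g_n\circ h_n),\operatorname{Epi}(g\circ h))\to0$. For the opposite excess, apply $(*)$ to the constant sequence $(g,h)$ and Lemma 2.3 to $(g_n,h_n)$.

(ii) Suppose that $(C.Q)$ fails, and fix $n$. Let $B_m$ be the projection of $E\cap m\mathbb B$ on $Y$. Choose $m\ge n$ such that the graph of $h_{[n]}$ lies in $m\mathbb B$. Put $A_n=[g\le n]\cap n\mathbb B$ and $W=A_n-B_m-Y_+$. Then

$$W\cap\mathbb B\subset A_n-B_{m+1}\subset\operatorname{dom}g-\operatorname{Im}h.$$

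By Lemma 1.3(a), $0$ is not interior to $\overline W$. For any $\epsilon>0$, separation therefore gives a unit functional $y^*$ with $\sup_Wy^*\le\epsilon$. This functional is positive, at most $\epsilon$ on $A_n$, and at least $-\epsilon$ on $B_m$. Define $g_n\in\mathcal G$ by

$$\operatorname{Epi}g_n:=\overline{\operatorname{Epi}g+(n^{-1}\mathbb B\times\{0\})}\ \cap\ \{(y,r):r\ge1+y^*(y)/(2\epsilon)\}.$$

Choose $b\in n^{-1}\mathbb B$ with $y^*(b)\le-1/(2n)$. If $\epsilon$ is so small that $\frac32-\frac1{4n\epsilon}\le-n$, then

$$(\operatorname{Epi}g\cap n\mathbb B)+(b,0)\subset\operatorname{Epi}g_n.$$

Hence $g_n\xrightarrow{b}g$. The function $g_n\circ h_{[n]}$ equals $1$ at the origin and is at least $1/2$ everywhere, while $(g\circ h)(0)=0$. So $(g,h)$ is not stable.

(iii) Suppose that $g$ is not coercive along $Y_+$ and that $h$ is not steep. There are $\rho,\delta>0$ and $(n,\rho)$-admissible points $(z_n,w_n)$ with

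$$d(z_n,D_n)>\delta.\tag{2.8}$$

If $\operatorname{span}D\ne X$, we take these points from Lemma 2.7. In both cases $(p(-w_n))_n$ is bounded. In the first, $w_n=0$. If $\operatorname{span}D=X$, take $v_n$ from (2.3) and $b_n$ with $(v_n,b_n)\in E\cap a\mathbb B$. For $n\ge a$, condition $(A_1)$ places $(1-\tau)(v_n,b_n)+\tau(z_n,w_n)$ at distance at most $1/n$ from $E$, and Lemma 1.2(a) gives the bound.

We next arrange that $\|w_n\|\to\infty$. If $(w_n)_n$ is unbounded, pass to a subsequence. Otherwise, since $g$ is not coercive, after increasing $\rho$ we can find $y_n\in[g\le\rho]$ and $k_n\in Y_+$ such that $(y_n-k_n)_n$ is bounded and $\|k_n\|\to\infty$. Put $\theta_n=\|k_n\|^{-1/2}$. By $(A_2)$, $d(w_n,[g\le\rho])\to0$. Comparison with $(1-\theta_n)w_n+\theta_ny_n$ then shows that

$$d(w_n+\theta_nk_n,[g\le\rho])\to0.$$

Replace $w_n$ by $w_n+\theta_nk_n$. This preserves $(A_1)$ and the bound on $p(-w_n)$. By monotonicity of $g$, we still have $e_R(w_n-Y_+,[g\le\rho])\to0$ for every $R$.

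Lemmas 2.8 and 2.9 now give $g_n\xrightarrow{b}g$ and $h_n\xrightarrow{b}h$ with $(z_n,\rho)\in\operatorname{Epi}(g_n\circ h_n)$ for large $n$. Stability along this sequence implies $d((z_n,\rho),\operatorname{Epi}(g\circ h))\to0$. Stability along $(g,h_{[n]})$ then implies $d((z_n,\rho),\operatorname{Epi}(g\circ h_{[n]}))\to0$. The last epigraph lies in $\overline{D_n}\times\mathbb R$, which contradicts (2.8). □

**Corollary 2.11.** *Keep the assumptions of Theorem 2.10.*

*(a) If $\operatorname{dom}h=X$ and $h$ is bounded on bounded sets, then $(g,h)$ is stable if and only if $(C.Q)$ holds.*

*(b) The same equivalence holds, with no boundedness assumption, when $g$ is the indicator function of $-Y_+$.*

*(c) Assume one of $(H_1)$–$(H_3)$, and let $y^*\in Y^*$ be positive. The pair $(y^*,h)$ is stable if and only if $y^*\ge\gamma\|\cdot\|$ on $Y_+$ for some $\gamma>0$, or $h$ is steep relative to $y^*$.*

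*Proof.* In (a), every ball lies in some $D_R$, so $h$ is steep. In (b), $g$ is coercive by (1.1). In (c), $(C.Q)$ is automatic, and coercivity means that $Y_+\cap[y^*\le1]$ is bounded. □

Parts (b) and (c) concern the two compositions, constraints and Lagrangian terms, that enter the study of multipliers in [8, Section 3].

## 3. STEEPNESS FOR FINITELY MANY VARIABLES.

In this section $X$ is finite dimensional. If $\operatorname{int}D=\emptyset$, then $h$ is not steep, by Lemma 2.7. Otherwise each interior point of $D$ is interior to some $D_R$, so $h$ is continuous on $\operatorname{int}D$. For $z\notin\overline D$, consider the values obtained by extrapolating $h$ to $z$ along secants:

$$\mathcal T(z):=\Big\{\frac{h((1-t)x+tz)-(1-t)h(x)}t:\ 0<t<1,\ \ x\in\operatorname{int}D,\ \ (1-t)x+tz\in\operatorname{int}D\Big\}.$$

When $Y=\mathbb R$ and $Y_+=\mathbb R_+$, the supremum of $\mathcal T(z)$ is the value at $z$ of the smallest convex extension of $h|_{\operatorname{int}D}$, a notion studied in [7].

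**Lemma 3.1.** *Let $\operatorname{int}D\ne\emptyset$. Then $h$ fails to be steep relative to $g$ if and only if there are $z\notin\overline D$, $\rho>0$ and a sequence $(w_n)_n$ such that*

$$p(y-w_n)\to0\ \text{ for all }y\in\mathcal T(z),\qquad e_R(w_n-Y_+,[g\le\rho])\to0\ \text{ for all }R.\tag{3.1}$$

*Proof.* Suppose that $h$ is not steep, and take $(n,\rho)$-admissible points satisfying (2.8). Along a subsequence $z_n\to z$, and $d(z,D)\ge\delta$. The second part of (3.1) follows from $(A_2)$. For $x,t$ as in the definition of $\mathcal T(z)$, condition $(A_1)$ and Lemma 1.2(c) give

$$p\big(h((1-t)x+tz_n)-(1-t)h(x)-tw_n\big)\to0.$$

The first part follows by continuity.

Conversely, assume (3.1). Fix $v\in\operatorname{int}D$ and $R>\|(v,h(v))\|$. Let $M$ bound the norm of the graph of $h$ over $\overline{D_R}$. For $\sigma\in\,]0,1/2[$ put

$$\Lambda(\xi):=(1-\sigma)\xi+\sigma(v,h(v)),\qquad(z',w'_n):=\Lambda^{-1}(z,w_n).$$

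The set $C=(1-\sigma)\overline{D_R}+\sigma v$ is compact in $\operatorname{int}D$. For small $s$, the vectors $T(u)$ of (2.5), with $u\in C$, form a compact subset of $\mathcal T(z)$. Hence $\eta_n:=\max_{u\in C}p(T(u)-w_n)\to0$.

Let $\xi\in D_R\times Y$ lie on a segment joining $(z',w_n')$ to a point of $E\cap R\mathbb B$. Then

$$\Lambda(\xi)=(u,y)=(1-t)(x_1,y_1)+t(z,w_n),$$

with $u,x_1\in C$ and $y_1\ge h(x_1)$. Monotonicity of slopes gives $h(u)\le(1-t)h(x_1)+tT(u)$, so $p(h(u)-y)\le\eta_n$. The point $\Lambda^{-1}(u,h(u))$ is within $4\sigma M$ of $(u,h(u))$. Consequently $d(\xi,E)\le4\sigma M+2\eta_n$.

Also, each $y\in(w_n'-Y_+)\cap R\mathbb B$ is within $2\sigma R$ of $(1-\sigma)y+\sigma h(v)$, which belongs to $(w_n-Y_+)\cap R\mathbb B$.

For $\sigma$ small and then $n$ large, $(z',w'_n)$ is therefore $(R,\rho+\|z\|+1)$-admissible, and $d(z',D)>d(z,D)/2$. As $R$ is arbitrarily large, $h$ is not steep. □

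**Theorem 3.2.** *Under the assumptions of Theorem 2.10, let $X$ be finite dimensional. Suppose that $(C.Q)$ holds and that $g$ is not coercive along $Y_+$.*

*(a) If $Y$ is a Banach lattice, then $(g,h)$ is stable if and only if $\operatorname{int}D\ne\emptyset$ and, for every $z\notin\overline D$,*

$$\sup\{g(y_1\vee\dots\vee y_N):N\ge1,\ y_1,\dots,y_N\in\mathcal T(z)\}=+\infty.\tag{3.2}$$

*(b) If $Y$ is finite dimensional, then $(g,h)$ is stable if and only if $\operatorname{int}D\ne\emptyset$ and, for every $z\notin\overline D$, one has $\sup_Wg=+\infty$ for each Painlevé-Kuratowski limit $W$ of translates of $-Y_+$ that contains $\mathcal T(z)$.*

*Proof.* By Theorem 2.10, stability is equivalent to steepness in both cases. It remains to interpret (3.1).

(a) Assume (3.1), and let $y=y_1\vee\dots\vee y_N$ with $y_j\in\mathcal T(z)$. Then $p(y-w_n)\le\sum_jp(y_j-w_n)\to0$. So $y$ is a limit of points of $w_n-Y_+$, and $g(y)\le\rho$. Conversely, suppose that the supremum in (3.2) is at most $\rho$. The set $\mathcal T(z)$ is separable. If $(y_j)_j$ is dense in it, then $w_n=y_1\vee\dots\vee y_n$ satisfies (3.1).

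(b) In finite dimension, every sequence of closed sets has a Painlevé-Kuratowski convergent subsequence, and for a nonempty limit this convergence is the bounded one [3]. Hence a sequence satisfying (3.1) exists exactly when $\mathcal T(z)\subset W\subset[g\le\rho]$ for some limit $W$ of translates of $-Y_+$. □

**Example 3.3.** Let $Y=L^2[0,1]$ and $g(y)=\int y$. Then $(C.Q)$ always holds, and $g$ is not coercive along $Y_+$.

(1) Let $h(x)=\phi(x)\mathbf 1$, where $\phi$ is an l.s.c. convex function on $\mathbb R$ whose domain has interior points. By (3.2), the pair is stable exactly when $\phi$ has infinite slope at each finite endpoint of its domain. On $\mathbb R_+$, the entropy $x\log x$ gives a stable pair and $x^2$ does not.

(2) Stability cannot be decided from $g$, $D$ and $g\circ h$ alone. Let $D$ be the closed Euclidean unit disc. For $k\ge1$, take $4^k$ equally spaced unit vectors $\xi_{k,j}$. Take sets $A_{k,j}\subset[0,1]$ of measure $8^{-k}$, all pairwise disjoint. Put

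$$\ell_{k,j}(x)=\langle\xi_{k,j},x\rangle-1+\epsilon_k,$$

where $0<\epsilon_k\le8^{-k}$ is so small that, for fixed $k$, the caps $D\cap\{\ell_{k,j}>0\}$ are disjoint. The mapping

$$h(x):=\sum_{k,j}4^k\ell_{k,j}(x)^+\mathbf 1_{A_{k,j}}\qquad(x\in D)$$

is convex and continuous on $D$. On $D$, the function $f:=g\circ h=\sum_k2^{-k}\max_j\ell_{k,j}^+$ is 1-Lipschitz. Hence $(g,f\mathbf 1)$ is not stable.

Now let $\|z\|>1$. Take one secant near the origin and one inside each cap of level $k$. They show that the supremum in (3.2) for $h$ is at least $2^{-k}\sum_j\ell_{k,j}(z)^+$. This grows like $2^k$. Thus $(g,h)$ is stable, although the two pairs have the same composed function.

## 4. LIPSCHITZ CONTINUITY OF THE COMPOSITION.

Of the two sources of stability, only coercivity gives stability on a whole neighbourhood. The next result does not require $(H_1)$–$(H_3)$. We write $d_\rho$ between functions or mappings for the corresponding distance between their epigraphs.

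**Theorem 4.1.** *Let $Y_+$ be a closed convex normal cone, let $g\in\mathcal G$, and let $h\in\mathcal H$ be l.s.c., with $g\circ h$ proper. The following are equivalent.*

*(a) $(C.Q)$ holds and $g$ is coercive along $Y_+$.*

*(b) There are constants $L,M$ and a neighbourhood of $(g,h)$ in $\mathcal G\times\mathcal H$ such that, for any two pairs in it and every $\rho\ge1$,*

$$d_\rho(g_1\circ h_1,g_2\circ h_2)\le L\rho\,\max\{d_{M\rho}(g_1,g_2),\,d_{M\rho}(h_1,h_2)\}.$$

*(c) Every pair in some neighbourhood of $(g,h)$ is stable.*

*Proof.* (a)⇒(b). Take a neighbourhood on which Lemmas 2.3 and 2.4 hold. If $(x,r)\in\operatorname{Epi}(g_1\circ h_1)\cap\rho\mathbb B$, then $\|h_1(x)\|\le M\rho$. Apply Lemma 2.3 to $(g_2,h_2)$ at $(x,h_1(x),r)$, and then exchange the two pairs. This gives (b) with $L=2\kappa_1$.

(b)⇒(c) is immediate.

(c)⇒(a). Condition $(C.Q)$ holds by Theorem 2.10(ii). Suppose that $g$ is not coercive along $Y_+$. For large $n$ put

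$$g'(y):=\inf_{b\in Y}\{g(y-b)+n\|b\|\},\qquad\theta:=1-1/n,$$

and let $h'$ be the restriction of $h$ to $\theta\overline{D_n}$. As $n\to\infty$, the functions $g'$ b-converge to $g$ (see [4]), and the mappings $h'$ b-converge to $h$. It suffices to show that $(g',h')$ is not stable.

The function $g'$ is Lipschitz and $g'\le g$. Hence there are $k_j\in Y_+$ with $\|k_j\|\to\infty$ and $\sup_jg'(k_j)<+\infty$. By (1.1), $p(k_j)\to\infty$.

If $D=\{0\}$, put $h_j(x)=\|x\|k_j$ and let $z$ be a unit vector. Then $h_j\xrightarrow{b}h'$.

Otherwise take $n$ so large that $D_n\ne\{0\}$. Let $\mu$ be the gauge of $\overline{D_n}$, choose $z$ with $\mu(z)=1$, and put

$$h_j(x):=h(x)+n(\mu(x)-\theta)^+k_j\qquad(x\in\overline{D_n}).$$

These mappings are convex and l.s.c., and $\operatorname{Epi}h'\subset\operatorname{Epi}h_j\subset E$. On any bounded part of $\operatorname{Epi}h_j$, the quantity $(\mu(x)-\theta)^+$ tends to $0$ uniformly as $j\to\infty$. Multiplication by $\theta/\max(\theta,\mu(x))$ sends such a point $(x,y)$ into $\operatorname{Epi}h'$. Hence again $h_j\xrightarrow{b}h'$.

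In both cases $(g'\circ h_j)(z)$ is bounded above, while $z$ lies outside the closed set $\operatorname{dom}h'$. So $g'\circ h_j$ does not b-converge to $g'\circ h'$. □

## REFERENCES

[1] D. Azé and J.-P. Penot, Operations on convergent families of sets and functions, *Optimization* 21 (1990), 521-534.

[2] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, Chichester, 1978.

[3] G. Beer, *Topologies on Closed and Closed Convex Sets*, Kluwer, Dordrecht, 1993.

[4] G. Beer and R. Lucchetti, The epi-distance topology: continuity and stability results with applications to convex optimization problems, *Math. Oper. Res.* 17 (1992), 715-726.

[5] J. V. Burke and T. Hoheisel, Epi-convergent smoothing with applications to convex composite functions, *SIAM J. Optim.* 23 (2013), arXiv:1208.6591.

[6] C. Combari, M. Laghdir and L. Thibault, Sous-différentiels de fonctions convexes composées, *Ann. Sci. Math. Québec* 18 (1994), 119-148.

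[7] F. Dragomirescu and C. Ivan, The smallest convex extensions of a convex function, *Optimization* 24 (1992), 193-206.

[8] M. Laghdir, R. Benabbou and N. Benkenza, Bounded convergence of convex composed functions, *ESAIM: Proc.* 20 (2007), 157-169.

[9] L. McLinden and R. C. Bergstrom, Preservation of convergence of convex sets and functions in finite dimensions, *Trans. Amer. Math. Soc.* 268 (1981), 127-142.

[10] J.-P. Penot and M. Théra, Semi-continuous mappings in general topology, *Arch. Math.* 38 (1982), 158-166.

[11] J.-P. Penot and C. Zălinescu, Continuity of usual operations and variational convergences, *Set-Valued Anal.* 11 (2003), 225-256.

[12] S. M. Robinson, Regularity and stability for convex multivalued functions, *Math. Oper. Res.* 1 (1976), 130-143.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] J. O. Royset, Stability and error analysis for optimization and generalized equations, *SIAM J. Optim.* 30 (2020), arXiv:1903.08754.

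[15] J. O. Royset, Consistent approximations in composite optimization, *Math. Program.* 201 (2023), arXiv:2201.05250.

[16] C. Ursescu, Multifunctions with convex closed graph, *Czechoslovak Math. J.* 25 (1975), 438-441.
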